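\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\newcommand{\tr}{{\rm tr}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\cP}{{\cal P}}

\title{Level statistics from tuned couplings:\\
the threshold of Wigner-Dyson universality in spans of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A matrix from the nonextensive Gaussian ensembles is a Gaussian matrix times
one adjustable coupling, so individually it keeps Wigner-Dyson statistics.
We determine how many couplings are needed to change the statistics of an
individual matrix. Let ${\bf H}=\sum_{l=1}^k g_l{\bf B}_l$, where $k\ge2$, the
${\bf B}_l$ are independent $N\times N$ GOE (or GUE) matrices, and the $g_l$
may be chosen after seeing them. Consider a run of $n\to\infty$ consecutive
spacings, either the whole spectrum or a run placed at random. With probability
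tending to one, all matrices of the family have Wigner-Dyson statistics on the
run if and only if $k\ln N=o(n)$. In that regime no entropy and no constraints
on the couplings can give anything else. If instead $k\ln N/n\to\infty$, any
given stationary law of spacings with unit mean is approached by a single
matrix, Poisson and long-tailed laws included. For the whole spectrum we also
solve the critical regime $k=O(N/\ln N)$: up to arbitrarily small changes of
the spacings and of the exponent, a property occurs in the family exactly when
its Gaussian probability exceeds $N^{-k/2}$. In particular, a real symmetric
family starts to contain matrices with GUE statistics when $k\ln N/N$ passes
$\gamma_{\rm E}-\ln(\pi/2)=0.1256\ldots$, with $\gamma_{\rm E}$ Euler's
constant.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

The level spacings of a large Gaussian matrix obey the Wigner-Dyson law, and
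they do so ergodically: one sample displays the statistics of the whole
ensemble \cite{mehta,pandey}. Gaussian ensembles maximize the usual entropy
\cite{balian}, so it is natural to look for other spectral laws by changing
the entropy. Toscano, Vallejos and Tsallis \cite{tvt} did this with the
nonextensive entropy $S_q$ (see also Ref.~\cite{bbp}). They obtained
rotationally invariant ensembles with long-tailed spacing distributions, well
described by the generalized surmise
\begin{equation}
\label{surmise}
p(s)\propto s\,(1+{\rm const}\times s^2)^{-1-\alpha/2}\;.
\end{equation}
They also pointed out the price. Each of their matrices is a Gaussian matrix
multiplied by a number. Its own statistics are therefore Wigner-Dyson, and the
tails appear only in the ensemble average.

That construction has one number at its disposal. Here we ask how many it takes
to leave the Gaussian class with an {\em individual} matrix. We consider
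\begin{equation}
\label{family}
{\bf H}(g)=g_1{\bf B}_1+\cdots+g_k{\bf B}_k\;,
\end{equation}
with independent Gaussian ${\bf B}_l$ of size $N$, and we allow the couplings
$g$ to depend on the ${\bf B}_l$ in any way. This covers every maximum entropy
ensemble on the span of the ${\bf B}_l$, whatever the entropy and the
constraints. The ensembles of Ref.~\cite{tvt} have $k=1$.

Counting parameters suggests that reshaping $n$ levels takes of order $n$
couplings. We prove that the right order is $n/\ln N$, for the whole spectrum
and for a run of $n\to\infty$ levels placed at random ($k\ge2$). Well below
this number, universality holds for all couplings at once. Well above it, any
given stationary spacing law of unit mean can be produced. For the whole
spectrum we find the sharp criterion in between. The heuristic reason is that
spacings decorrelate when $g$ turns by an angle $N^{-1/2}$ \cite{simons}. The
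family then holds about $N^{(k-1)/2}$ nearly independent spectra, much as in
the random energy model \cite{derrida}. Long-wavelength fluctuations of the
spectrum do not decorrelate on this scale, and much of the proof consists of
showing that they are harmless.

Rigorous ergodicity results concern one typical matrix \cite{spacings}. The
closest work on families is by Cipolloni, Erd\H{o}s and Schr\"oder \cite{ces},
who proved universality in a fixed one-parameter family when the parameter is
sampled at random. Their matrices need not be Gaussian, but exceptional values
of the parameter are not addressed. Breiding, Kozhasov and Lerario \cite{bkl}
computed the mean number of matrices with a double level in (\ref{family}) for
$k=3$. Lebl\'e and Serfaty \cite{ls} established large deviations at speed $N$
for the local statistics of one log-gas. For the whole spectrum, the subcritical
half of our threshold is the natural combination of such a bound with a
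covering argument. The main contribution is the converse, that rare spectra
do occur in the family, together with the matching constants.

Section~\ref{sec2} defines the ensembles and states the results. The threshold
is proved in Sect.~\ref{sec3}, and the critical regime is solved in
Sect.~\ref{sec4}. Section~\ref{sec5} returns to the maximum entropy problem.
A screening lemma is proved in the appendix.

\section{The tuned ensembles}
\label{sec2}

The ${\bf B}_l$ are independent, all real symmetric ($\beta=1$) or all complex
Hermitian ($\beta=2$), with density proportional to $\exp(-\tr{\bf B}^2/2)$.
The length of $g\in\mathbb R^k$ only sets the unit of energy, so we take
$|g|=1$. Let $\lambda(g)$ be the ordered spectrum of ${\bf H}(g)$. For fixed
$g$ its law is
\begin{equation}
\mu(dx)\propto e^{-|x|^2/2}\prod_{i<j}(x_j-x_i)^\beta\,dx\;,
\qquad x_1\le\cdots\le x_N\;.
\end{equation}
This density is largest at the point $\gamma$ whose coordinates are
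$\sqrt\beta$ times the zeros of the Hermite polynomial $H_N$. We unfold with
$u_i=\gamma_{i+1}-\gamma_i$ (and put $u_N=u_{N-1}$). The unfolded spacings are
\begin{equation}
t_i(x)=(x_{i+1}-x_i)/u_i\;.
\end{equation}

A {\em run} is a set $I$ of $n$ consecutive labels in $\{1,\dots,N-1\}$. The
statistics of a spectrum $x$ on $I$ are described by the empirical law
\begin{equation}
\cP_I(x)=\frac1n\sum_{i\in I}\delta_{(t_i,t_{i+1},\dots)}\;,
\end{equation}
where entries with labels outside $I$ are set to one. It contains the spacing
histogram and all joint histograms of neighboring spacings. We write $P[F]$ for
the mean of $F$ under a law $P$. Laws are compared by the Kantorovich distance
``dist'' for the metric $\sum_{j\ge1}2^{-j}\min(1,|s_j-s_j'|)$ on sequences;
it metrizes weak convergence. Note that
\begin{equation}
\label{dI}
\dist\big(\cP_I(x),\cP_I(y)\big)\le d_I(x,y)\equiv
\frac1n\sum_{i\in I}\min\big(1,|t_i(x)-t_i(y)|\big)\;.
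\end{equation}
The subscript $I$ is dropped for the whole spectrum, and $A^\epsilon$ is the
$\epsilon$-neighborhood of a set $A$ for $d$. The Wigner-Dyson laws of the
spacing sequence in the GOE, GUE and GSE are called $P_1$, $P_2$ and $P_4$.

All limits are for $N\to\infty$, with $k$, $n$ and the sets below depending on
$N$. ``With high probability'' means with probability tending to one.

\medskip
{\bf Theorem 1.} {\em Let $k\ge2$ and $n\to\infty$. Let $I$ be uniformly
distributed among the runs of length $n$, independently of the ${\bf B}_l$
(for $n=N-1$ it is the whole spectrum).

(a) If $k\ln N/n\to0$, then $\max_g\dist(\cP_I(\lambda(g)),P_\beta)\to0$ in
probability.

(b) If $k\ln N/n$ is bounded away from zero, then for each $\epsilon>0$ there
is $\epsilon'>0$ such that, for large $N$, this maximum exceeds $\epsilon'$ with
probability at least $1-\epsilon$.

(c) If $k\ln N/n\to\infty$, and $P$ is the law of any stationary sequence of
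nonnegative random variables with mean one, then
$\min_g\dist(\cP_I(\lambda(g)),P)\to0$ in probability.}

\medskip
{\bf Theorem 2.} {\em Let $1\le k=O(N/\ln N)$, fix $\epsilon,\eta\in(0,1)$, and
let $A$ be any Borel set of spectra.

(a) If $\mu(A^\epsilon)\le N^{-(1+\eta)k/2}$, then with high probability no
$\lambda(g)$ lies in $A$.

(b) If $\mu(A)\ge N^{-(1-\eta)k/2}$, then with high probability some
$\lambda(g)$ lies in $A^\epsilon$.}

\medskip
{\bf Theorem 3.} {\em Let $\beta'\in\{1,2,4\}$ differ from $\beta$, let
$k\ln N/N\to\kappa\in(0,\infty)$, and put
\begin{equation}
\label{kappa}
\kappa_*=2\left[\phi(\beta)-\phi(\beta')-(\beta-\beta')\phi'(\beta')\right]\;,
\qquad
\phi(\theta)=\frac\theta2\ln\frac\theta2-\frac\theta2
-\ln\Gamma\Big(1+\frac\theta2\Big)\;.
\end{equation}
If $\kappa>\kappa_*$, then $\min_g\dist(\cP(\lambda(g)),P_{\beta'})\to0$ in
probability. If $\kappa<\kappa_*$, this minimum exceeds a positive constant
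with high probability. For $\beta=1$ and $\beta'=2$,
$\kappa_*=\gamma_{\rm E}-\ln(\pi/2)$.}

\medskip
The proofs use the log-gas energy measured from its minimum. Set
\begin{equation}
v=x-\gamma\;,\qquad r_{ij}=\frac{x_j-x_i}{\gamma_j-\gamma_i}\;,\qquad
h(r)=r-1-\ln r\;,\qquad h_{ij}=h(r_{ij})\;.
\end{equation}
The maximum $\gamma$ satisfies
$\gamma_i=\beta\sum_{j\ne i}(\gamma_i-\gamma_j)^{-1}$, whence
$\gamma\cdot v=\beta\sum_{i<j}(r_{ij}-1)$. Therefore $\mu=\mu_\beta$, where
\begin{equation}
\label{W}
\mu_\theta(dx)=\frac{e^{-\theta W(x)}}{Z_\theta}\,dx\;,\qquad
W(x)=\sum_{i<j}h_{ij}+\frac{|v|^2}{2\beta}\;.
\end{equation}
Every term of $W$ is convex and nonnegative. The law $\mu_\theta$ is the
Gaussian ensemble of Dyson index $\theta$, scaled to the same semicircle as
$\mu$. We write $\Lambda_i=\sum_{j\ne i}h_{ij}$ for the energy of level $i$.
The letters $C,c$ denote positive constants independent of $N$, and the
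{\em bulk} is a range of labels $[cN,(1-c)N]$. Four known facts will be needed.

(i) {\em Hermite zeros} \cite{hermite}. With $\hat\imath=\min(i,N+1-i)$, the
spacing $u_i$ lies between two constant multiples of
$N^{-1/6}\hat\imath^{-1/3}$, and $\gamma_i$ is within $Cu_i$ of the $i$th
quantile of the semicircle. In the bulk, $u_i$ is asymptotic to the inverse
level density, so $u_{i+1}/u_i\to1$. By summation,
\begin{equation}
\label{sums}
u_i\ge\frac{c}{\sqrt N}\;,\qquad \sum_i u_i^2\le C\;,\qquad
\sum_{j:\,|j-i|\ge m}\frac1{(\gamma_j-\gamma_i)^2}\le\frac{C}{m\,u_i^2}
\quad(1\le m\le\hat\imath)\;.
\end{equation}

(ii) {\em Rigidity} (Theorem 2.4 of Ref.~\cite{bey}, with (i)). For each
$\xi>0$, with high probability under $\mu$, $|v_i|\le N^\xi u_i$ for all $i$.

(iii) {\em Gaussian spacings} \cite{mehta,ey,bey}. Under $\mu_\theta$, with
$\theta=1,2,4$, the law of any fixed number of consecutive $t_i$ converges to
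the corresponding marginal of $P_\theta$, uniformly in the bulk. The
one-spacing marginal gives positive mass to every neighborhood of zero.

(iv) {\em Partition function} \cite{mehta}. Mehta's integral and the
discriminant of $H_N$ give
\begin{equation}
Z_\theta=\frac1{N!}\Big(\frac{2\pi\beta}\theta\Big)^{N/2}
\Big(\frac{2e}\theta\Big)^{\theta N(N-1)/4}
\prod_{j=1}^N\frac{\Gamma(1+j\theta/2)}{\Gamma(1+\theta/2)\,j^{j\theta/2}}\;.
\end{equation}
By Stirling's formula, for fixed $\theta,\theta'>0$,
\begin{equation}
\label{free}
\ln(Z_\theta/Z_{\theta'})=N[\phi(\theta)-\phi(\theta')]+O(\ln N)\;.
\end{equation}
Chernoff's inequality then yields, for large $N$,
\begin{equation}
\label{chernoff}
\mu(W\ge KN)\le e^{(C-K/2)N}\;,\qquad
\mu_\theta\big(|W/N+\phi'(\theta)|\ge\zeta\big)\le e^{-c(\zeta)N}\;.
\end{equation}
In particular $\sum_i\langle\Lambda_i\rangle\le2\langle W\rangle\le CN$, where
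brackets denote expectation.

\section{The large $N$ limit}
\label{sec3}

We begin with two estimates, one showing that the family misses a set and one
showing that it meets a set. The first uses the Gaussian rotation argument of
Maurey and Pisier \cite{pisier}.

\medskip
{\bf Lemma 1.} {\em Let $k\le N$ and $1/N\le\epsilon\le1$. Let $A_\epsilon$ be
the Euclidean $\epsilon$-neighborhood of $A$. Then}
\begin{equation}
\Prob\big(\lambda(g)\in A\text{ for some }g\big)\le
\big(C\sqrt{N\ln N}/\epsilon\big)^k\,\mu(A_\epsilon)+o(1)\;.
\end{equation}

{\em Proof.} Move $g$ at unit speed along a great circle. At each time,
${\bf H}$ and its velocity are independent standard Gaussian matrices. The
spectrum is a Lipschitz function of time and is simple at almost every time.
Its velocity is the diagonal of $\dot{\bf H}$ in the eigenbasis of ${\bf H}$,
which is a standard Gaussian vector of $\mathbb R^N$. If $\vartheta$ is the
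angle between $g$ and $g'$, Jensen's inequality gives
\begin{equation}
\left\langle\exp\big(|\lambda(g)-\lambda(g')|^2/4\vartheta^2\big)\right\rangle
\le2^{N/2}\;.
\end{equation}
A net of mesh $N^{-3}$ on the sphere has at most $e^{7N\ln N}$ pairs of points.
With high probability, all of these pairs therefore satisfy
$|\lambda(g)-\lambda(g')|\le6\vartheta\sqrt{N\ln N}$. Also
$\sum_l\tr{\bf B}_l^2\le4N^3$ with high probability, and then $\lambda$ is
$2N^{3/2}$-Lipschitz by the Hoffman-Wielandt inequality. Hence, for all $g,g'$,
\begin{equation}
|\lambda(g)-\lambda(g')|\le6\vartheta\sqrt{N\ln N}+CN^{-3/2}\;.
\end{equation}
Take now a fixed net of angular mesh $\epsilon/(12\sqrt{N\ln N})$. If some
$\lambda(g)$ is in $A$, some point of this net has its spectrum in
$A_\epsilon$. A union bound ends the proof. $\Box$

\medskip
{\bf Lemma 2.} {\em Let $2\le k\le N$ and fix $\eta,p\in(0,1)$. Let $\nu,\nu'$
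be probability laws on spectra with
\begin{equation}
\nu\le N^{(1-\eta)(k-1)/2}\,\mu\;,\qquad \nu'\le\mu/p\;.
\end{equation}
Suppose that $y\sim\nu$ and $x\sim\nu'$ can be coupled so that
$|x-y|^2\le D\equiv kN^{-1+\eta/4}$ almost surely. If $\nu(A)=1$, then some
$\lambda(g)$ lies in $A$ with probability at least $p-o(1)$.}

\medskip
{\em Proof.} Let $f=d\nu/d\mu$, taken to vanish off $A$, and let $X$ be the
average of $f(\lambda(g))$ over the sphere. Then $\langle X\rangle=1$ and
$\Prob(X>0)\ge1/\langle X^2\rangle$, so it suffices to show
$\langle X^2\rangle\le1/p+o(1)$.

The quantity $\Phi(\rho)=\langle f(\lambda(g))f(\lambda(g'))\rangle$ depends
only on $\rho=g\cdot g'$. Expanding $f$ in Hermite polynomials of the matrix
entries shows that $\Phi$ is a power series with nonnegative coefficients. Thus
$\Phi(\rho)\le\Phi(|\rho|)$. For $0\le\rho<1$, let $Q$ be the density of
\begin{equation}
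\sqrt\rho\;{\bf U}\,{\rm diag}(y)\,{\bf U}^\dagger+\sqrt{1-\rho}\;{\bf G}\;,
\end{equation}
where $y\sim\nu$, ${\bf U}$ is Haar orthogonal (unitary for $\beta=2$), and
${\bf G}$ is standard Gaussian, all independent. Let $Q'$ be the same with
$x\sim\nu'$ in place of $y$, and let $Q_0$ be the standard Gaussian density.
The Ornstein-Uhlenbeck semigroup is self-adjoint, so $\Phi(\rho)=\int Q^2/Q_0$.
(Thus $\Phi-1$ is a relative nonextensive entropy with $q=2$.)

We have $Q'\le Q_0/p$. Under the coupling, and with the same ${\bf U}$, the
densities $Q$ and $Q'$ are mixtures of paired Gaussians of variance $1-\rho$
whose centers are at squared distance at most $\rho D$. For one such pair,
$\int Q^2/Q'\le\exp[\rho D/(1-\rho)]$. Since $Q^2/Q'$ is jointly convex, the
same bound holds for the mixtures. Therefore
\begin{equation}
\label{kernel}
\Phi(\rho)\le\frac1p\exp\left(\frac{|\rho|D}{1-|\rho|}\right)\;,
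\qquad\text{and also}\qquad \Phi(\rho)\le\sup f\;.
\end{equation}

It remains to average over independent uniform $g,g'$. We use the standard
bounds for spherical caps,
\begin{equation}
\Prob(|\rho|>s)\le2e^{-ks^2/2}\;,\qquad
\Prob(|\rho|>1-\tau)\le(C\tau)^{(k-1)/2}\;.
\end{equation}
Put $\tau=N^{-1+\eta/2}$ and split the average at $|\rho|=1/2$ and
$|\rho|=1-\tau$. Then
\begin{equation}
p\,\langle X^2\rangle\le\big\langle e^{2D|\rho|}\big\rangle
+2e^{-k/8}\big(e^{kN^{-\eta/4}}-1\big)+\big(CN^{-\eta/2}\big)^{(k-1)/2}\;.
\end{equation}
The first term tends to one, because $D/\sqrt k\to0$. The other two tend to
zero uniformly in $k\ge2$. $\Box$

\medskip
To prove Theorem 1 we may fix the run. Call $I$ {\em $L$-ordinary} if
\begin{gather}
n\ge N/L\quad\text{or}\quad I\subset[N/L,\,N-N/L]\;,\label{ord1}\\
\sum_{i\in I}\langle\Lambda_i\rangle\le Ln\;.\label{ord2}
\end{gather}
Averaged over the position of $I$, the left side of (\ref{ord2}) is at most
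$Cn$. So a random run is $L$-ordinary with probability at least $1-C/L-o(1)$.
It is then enough to treat deterministic sequences of $L$-ordinary runs, for
each fixed $L$, with $\epsilon'$ in (b) independent of the sequence.

\subsection{Ensembles with $k\ln N\ll n$}

We obtain concentration from convexity, following Maurey \cite{maurey}. (Strict
convexity in the spacings is also the mechanism of Ref.~\cite{ehl}.) Keeping
the strict convexity of the terms $h(t_i)$, $i\in I$, in (\ref{W}), we get
\begin{equation}
W\Big(\frac{x+y}2\Big)\le\frac{W(x)+W(y)}2
-\sum_{i\in I}\ln\cosh\Big(\frac12\ln\frac{t_i(x)}{t_i(y)}\Big)\;.
\end{equation}
Fix $\epsilon>0$, and let $\Omega_K$ be the set of spectra for which at most
$\epsilon n/4$ of the spacings in $I$ exceed $K$. If $d_I(x,y)\ge\epsilon$, at
least $\epsilon n/2$ spacings differ by at least $\epsilon/2$. If moreover
$y\in\Omega_K$, the last sum is at least $cn$, with $c=c(\epsilon,K)$. The
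Pr\'ekopa-Leindler inequality then gives, for $\theta\ge1$,
\begin{equation}
\label{PL}
\mu_\theta(A)\,\mu_\theta(A')\le e^{-cn}\qquad\text{if }\;A'\subset\Omega_K
\;\text{ and }\;d_I(A,A')\ge\epsilon\;.
\end{equation}

Let $\theta\in\{1,2,4\}$, and let $I$ satisfy (\ref{ord1}) with $n\to\infty$.
By (iii), the mean of $\cP_I$ tends to $P_\theta$. Hence
$\mu_\theta(\Omega_K)\ge3/4$ for $K$ and $N$ large. Given a Lipschitz $F$,
apply (\ref{PL}) with $A'$ the part of $\Omega_K$ where $\cP_I[F]$ is at most
its median, and then with the part where it is at least its median. By
(\ref{dI}), $\cP_I[F]$ concentrates. Hence $\cP_I\to P_\theta$ in probability.
Applying (\ref{PL}) once more, with
$A'=\Omega_K\cap\{\dist(\cP_I,P_\theta)\le\epsilon\}$, we find
\begin{equation}
\label{conc}
\mu_\theta\big(\dist(\cP_I,P_\theta)\ge2\epsilon\big)\le2e^{-cn}\;.
\end{equation}

By (\ref{sums}), $d_I(x,y)\le C\sqrt N|x-y|$. Use Lemma 1 with radius $1/N$ and
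$A=\{\dist(\cP_I,P_\beta)\ge3\epsilon\}$. The probability that some
$\lambda(g)$ lies in $A$ is at most $2N^{2k}e^{-cn}+o(1)$, which tends to zero
when $k\ln N=o(n)$. This proves Theorem 1(a). Condition (\ref{ord2}) was not
used, so the conclusion also holds for any prescribed run in the bulk.

\subsection{Ensembles with $k\ln N\ge cn$}

We may assume $k\le N$, by setting the remaining couplings to zero. We shall
deform a typical Gaussian spectrum inside the run and apply Lemma 2 to the
result.

Fix $\epsilon_1\in(0,1/8]$. Among the labels of $I$ at distance between
$\epsilon_1n$ and $2\epsilon_1n$ from its left end, let $a$ minimize
$\langle\Lambda_a\rangle$. Choose $b$ in the same way at the right end. By
(\ref{ord2}), $\langle\Lambda_a+\Lambda_b\rangle\le CL/\epsilon_1$. By
(\ref{ord1}), $[a,b]$ lies in the bulk, where $u_i$ is of order $N^{-1/2}$. By
Markov's inequality and (ii), the set
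\begin{equation}
G=\big\{\Lambda_a+\Lambda_b\le K\;,\;\;|v_i|\le N^{1/20}u_i\text{ for all }i\big\}
\end{equation}
has $\mu(G)$ as close to one as we wish when $K$ and $N$ are large.

A {\em pattern} is a sequence $z_a,\dots,z_b$ with $z_a=\gamma_a$,
$z_b=\gamma_b$, $t_i(z)\ge c$ and $|z_i-\gamma_i|\le Cu_i$. For $x\in G$, let
$\tilde x$ agree with $x$ outside $(a,b)$, and let
\begin{equation}
\tilde x_i=x_a+r_{ab}(x)\,(z_i-\gamma_a)\;,\qquad a\le i\le b\;.
\end{equation}
We claim that, uniformly on $G$,
\begin{equation}
\label{insert}
r_{ab}\to1\;,\qquad |\tilde x-x|^2\le CnN^{-9/10}\;,\qquad
W(\tilde x)\le W(x)+Cn\;.
\end{equation}

For $a<j<b$, the ratio $r_{ab}$ lies between $r_{aj}$ and $r_{jb}$, so
$h_{ab}\le h_{aj}+h_{jb}$. Summing over $j$ gives $h_{ab}\le C/n$, which is the
first claim. For $a<i<b$, both $x_i$ and $\tilde x_i$ are within
$CN^{1/20-1/2}$ of $\gamma_i$. This gives the second claim, and bounds the
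change of the quadratic term of $W$.

For the third claim it remains to bound the terms $h(r_{ij}(\tilde x))$ with
$a<i<b$. Consider first the pattern $z=\gamma$, and call the result $x^0$. If
$j\in[a,b]$, then $r_{ij}(x^0)=r_{ab}$. If $j\notin[a,b]$, then $r_{ij}(x^0)$
lies between $r_{aj}$ and $r_{bj}$. These terms therefore add up to at most
$n^2h_{ab}+nK\le Cn$. Each is at most $K$, so the ratios stay in a compact
subset of $(0,\infty)$, where $h(r)$ is comparable to $(r-1)^2$. For a general
pattern, $r_{ij}(\tilde x)\ge c\,r_{ij}(x^0)$, and the coordinates of
$\tilde x$ and $x^0$ differ by at most $CN^{-1/2}$. Hence
\begin{equation}
h(r_{ij}(\tilde x))\le C\,(r_{ij}(\tilde x)-1)^2\le
C\,h(r_{ij}(x^0))+\frac{C}{N(\gamma_i-\gamma_j)^2}\;.
\end{equation}
By (\ref{sums}) the sum is again at most $Cn$. This proves (\ref{insert}).

For $0<\delta<1$, define $Tx=(1-\delta)x+\delta\tilde x$. Since $\tilde x$
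depends only on the coordinates outside $(a,b)$, the map $T$ is injective, with
Jacobian $(1-\delta)^{b-a-1}$. Let $\nu'$ be $\mu$ conditioned on $G$, and let
$\nu$ be its image under $T$. Convexity and (\ref{insert}) give
$W(Tx)\le W(x)+C\delta n$, so that
\begin{equation}
\label{cost}
\nu\le2(1-\delta)^{-n}e^{C\delta n}\,\mu\;,
\end{equation}
with $C$ independent of $\delta$. Since $n\le Ck\ln N$, we also have
$|Tx-x|^2\le kN^{-7/8}$ for large $N$. Lemma 2 with $\eta=1/2$ now applies as
soon as the factor in (\ref{cost}) is at most $N^{(k-1)/4}$. In that case some
$\lambda(g)$ lies in $T(G)$, with probability as close to one as we wish.

For Theorem 1(b), take $\epsilon_1=1/8$ and $z=\gamma$. The condition on
(\ref{cost}) holds for a small fixed $\delta$, because
$(k-1)\ln N\ge cn/2$. By (\ref{conc}), after removing a set of probability
$o(1)$ from $G$, the statistics of $x\in G$ on the first and last quarters of
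$I$ tend uniformly to $P_\beta$. In $Tx$, all spacings between $a$ and $b$ are
at least $\delta r_{ab}\ge\delta/2$, and the others are unchanged. For
$F(t)=\max(0,\delta/2-t_1)$ it follows that
\begin{equation}
\cP_I(Tx)[F]\le\tfrac12P_\beta[F]+o(1)\;.
\end{equation}
The function $F$ is $2$-Lipschitz, and $P_\beta[F]>0$ by (iii). So (b) holds
with $\epsilon'=P_\beta[F]/5$.

For Theorem 1(c), we first choose a finite word $\tau_1,\dots,\tau_m$ of
positive numbers, with mean exactly one, whose periodic repetition has
empirical law within $\epsilon_1$ of $P$. To get it, concatenate many
independent samples of a long initial segment of $P$, add a small constant to
all entries, and rescale; the law of large numbers gives the claim. Let
$\gamma(\cdot)$ be the piecewise linear interpolation of the $\gamma_i$. Put
$z_{a+i}=\gamma(a+\tau_1+\cdots+\tau_i)$ over as many complete periods as fit
in $[a,b]$, and $z_i=\gamma_i$ on the remainder. By (i) this is a pattern, and
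on the complete periods its spacings repeat the word up to factors $1+o(1)$.

Now $n=o(k\ln N)$, so the condition on (\ref{cost}) holds for every fixed
$\delta<1$. For $a\le i<b$ we have
$t_i(Tx)=(1-\delta)t_i(x)+\delta r_{ab}t_i(z)$, and
$\sum_{a\le i<b}t_i(x)\le Cn$. Therefore
\begin{equation}
\dist(\cP_I(Tx),P)\le5\epsilon_1+C(1-\delta)+o(1)\;.
\end{equation}
Choosing $\epsilon_1$ small and then $\delta$ close to one completes the proof
of Theorem 1.

\section{The critical regime}
\label{sec4}

From now on $I$ is the whole spectrum. By (\ref{sums}) and the Cauchy-Schwarz
inequality, $d(x,y)\le C|x-y|$. Thus $A_{\epsilon/C}\subset A^\epsilon$, and
Theorem 2(a) follows from Lemma 1.

Part (b) does not follow directly from Lemma 2, since the spectra in an
arbitrary set $A$ may be far from $\gamma$. The next lemma removes their
long-wavelength displacements at almost no cost. It involves the short-range
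energy
\begin{equation}
W_M(x)=\sum_{0<j-i\le M}\min(h_{ij},M)\;\le\;W(x)\;.
\end{equation}

{\bf Lemma 3.} {\em Given $K,\epsilon>0$, there is an integer $M$ with the
following property for large $N$. For each $\theta\in[0,4]$ and each Borel set
$A\subset\{W\le KN\}$, there is a Borel set of spectra $A'$ with
\begin{equation}
\label{scr1}
\int_{A'}e^{-\theta W}dx\ge e^{-\epsilon N}\int_Ae^{-\theta W}dx\;,
\end{equation}
such that every $y\in A'$ satisfies, for some $x\in A$,}
\begin{equation}
\label{scr2}
|y-\gamma|\le M\;,\qquad d(x,y)<\epsilon\;,\qquad W(y)\le W_M(x)+\epsilon N\;.
\end{equation}
The proof is in the appendix.

\subsection{Arbitrary properties of the spacings}

To prove Theorem 2(b) we may pass to a subsequence along which
$k\ln N/N\to\kappa\in[0,\infty)$.

Suppose $\kappa=0$, so that $\mu(A)\ge e^{-o(N)}$. Since $\sum_ih(t_i)\le W$,
Eq.~(\ref{chernoff}) gives $\mu(\Omega_K)\to1$ for $K$ large. By (\ref{PL}),
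$\mu(\Omega_K\setminus A^\epsilon)\le e^{-cN}/\mu(A)\to0$. Hence
$\mu(A^\epsilon)\to1$, and any fixed $g$ will do.

Suppose $\kappa>0$. By (\ref{chernoff}), for $K$ large the set
$A\cap\{W\le KN\}$ carries at least half of $\mu(A)$. Apply Lemma 3 to it, with
$\theta=\beta$ and a sufficiently small tolerance. We get
$A'\subset A^\epsilon$, at bounded distance from $\gamma$, with
\begin{equation}
\mu(A')\ge N^{-(1-\eta/2)(k-1)/2}\;.
\end{equation}
Let $\nu$ be $\mu$ conditioned on $A'$. Let $\nu'$ be $\mu$ conditioned on
$|v|\le N^{\eta/20}$, an event of high probability by (ii) and (\ref{sums}).
Under any coupling, $|x-y|^2\le2N^{\eta/10}\le kN^{-1+\eta/8}$. Lemma 2, with
$\eta/2$ in place of $\eta$ and any $p<1$, ends the proof of Theorem 2.

\subsection{Changing the Dyson index}

Put $A(\epsilon)=\{\dist(\cP,P_{\beta'})\le\epsilon\}$. We have
$A(\epsilon)^\epsilon\subset A(2\epsilon)$ and
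$N^{-k/2}=e^{-\kappa N/2+o(N)}$. Theorem 3 will therefore follow from Theorem 2
once we show that
\begin{equation}
\label{rate}
\liminf_N\frac{\ln\mu(A(\epsilon))}N\ge-\frac{\kappa_*}2
\quad\text{for all }\epsilon>0\;,\qquad
\lim_{\epsilon\to0}\limsup_N\frac{\ln\mu(A(\epsilon))}N\le-\frac{\kappa_*}2\;.
\end{equation}
Let $E=-\phi'(\beta')$. By (\ref{kappa}) and (\ref{free}),
\begin{equation}
\label{ratio}
\frac{Z_{\beta'}}{Z_\beta}\,e^{(\beta'-\beta)EN}=e^{-\kappa_*N/2+o(N)}\;.
\end{equation}
Under $\mu_{\beta'}$ we have $\cP\to P_{\beta'}$ and $W/N\to E$ in probability,
by (\ref{conc}) and (\ref{chernoff}). Since
$d\mu/d\mu_{\beta'}=(Z_{\beta'}/Z_\beta)e^{(\beta'-\beta)W}$, the first half of
(\ref{rate}) follows.

For the second half, fix $\zeta>0$. Take $K>E+1$ so large that
$\mu(W>KN)\le e^{-\kappa_*N}$. Take $M$ from Lemma 3, with a tolerance smaller
than both $\zeta$ and $c(\zeta)/2$, where $c(\zeta)$ is the rate in
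(\ref{chernoff}) for $\theta=\beta'$. The function
\begin{equation}
F_M(t)=\sum_{l=1}^M\min\Big[h\Big(\frac{t_1+\cdots+t_l}l\Big),M\Big]
\end{equation}
is bounded and continuous. As $u_{i+1}/u_i\to1$ in the bulk and $\min(h(r),M)$
is Lipschitz in $\ln r$,
\begin{equation}
\label{local}
W_M(x)/N=\cP(x)[F_M]+o(1)\qquad\text{uniformly in }x\;.
\end{equation}

Let $E_M=P_{\beta'}[F_M]$. From $W_M\le W$ we get $E_M\le E$. For a bound in
the other direction, apply Lemma 3 with $\theta=\beta'$ to the set
$\{W\le KN,\;W_M\le(E_M+\zeta)N\}$, whose $\mu_{\beta'}$-probability tends to
one. It gives
\begin{equation}
\mu_{\beta'}\big(W\le(E_M+2\zeta)N\big)\ge\tfrac12e^{-c(\zeta)N/2}\;.
\end{equation}
By (\ref{chernoff}) this forces $E_M\ge E-3\zeta$.

Now let $A=A(\epsilon)\cap\{W\le KN\}$. For $\epsilon$ small and $N$ large,
(\ref{local}) shows that $E-4\zeta\le W_M/N\le E+\zeta$ on $A$. The upper bound
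and Lemma 3 with $\theta=0$ give
\begin{equation}
{\rm vol}(A)\le e^{\zeta N}\,{\rm vol}\{W\le(E+2\zeta)N\}
\le Z_{\beta'}\,e^{(\beta'E+C\zeta)N}\;.
\end{equation}
The lower bound gives $W\ge(E-4\zeta)N$ on $A$. With (\ref{ratio}), we conclude
that $\mu(A)\le\exp[-\kappa_*N/2+C\zeta N+o(N)]$, where $C$ is an absolute
constant. Since $\zeta$ is arbitrary, (\ref{rate}) is proved.

Finally $2\phi(1)=-1-\ln(\pi/2)$, $\phi(2)=-1$ and
$2\phi'(2)=\gamma_{\rm E}-1$. These values give the constant in Theorem 3.

\section{Conclusions}
\label{sec5}

For spans of Gaussian matrices, the results settle when a modified maximum
entropy principle can give new statistics to individual spectra. If
$k=o(N/\ln N)$ it cannot. With high probability every nonzero matrix of the
span is Wigner-Dyson in its own unit of energy. An ensemble of couplings can
then only mix units, which is what happens in Ref.~\cite{tvt} for $k=1$.

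If $k\ln N/N\to\infty$ it can, even with $k=o(N)$. Let $P$ be a stationary law
of unit mean, for instance that of independent spacings distributed as in
(\ref{surmise}) with $\alpha>1$. Use $F(g)=\dist(\cP(\lambda(g)),P)$ as the
constraint. For $q<1$ the nonextensive weight is
\begin{equation}
\exp_q(-\ell F)=\big[1-(1-q)\ell F\big]_+^{1/(1-q)}\;,
\end{equation}
which vanishes unless $F<1/[(1-q)\ell]$. By Theorem 1(c) and the continuity of
$F$, with high probability this weight can be normalized on the sphere,
provided the multiplier $\ell$ grows slowly enough with $N$. The resulting
ensemble is rotationally invariant, because $F$ depends only on spectra. It is
also ergodic, because as $\ell\to\infty$ each of its matrices has statistics
tending to $P$.

Between the two regimes, Theorem 2 gives the exchange rate: each coupling pays
for $\frac12\ln N$ units of entropy deficit relative to the Gaussian ensemble.

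We have used the Gaussian law of the ${\bf B}_l$ in an essential way. The sharp
constants are proved only for the whole spectrum, and the boundary case
$\kappa=\kappa_*$ is not decided. Above the threshold we show that suitable
couplings exist, but we give no efficient way of finding them.

\appendix

\section{Removing long wavelengths}

Here we prove Lemma 3. Modifying a log-gas so that distant blocks barely
interact is the screening idea of Sandier and Serfaty \cite{ss}, also used in
Refs.~\cite{ls,ehl}. The version below works directly with the spacings.

We shall fix a small $\delta$, then a large integer $J$, then a large integer
$R_0$, and finally $M$. Constants $C$ may depend on $K$, and $C_\delta$ also on
$\delta$.

{\em Choice of blocks.} Let $R_s=R_0^{4^s}$ and $x\in A$. As $W(x)\le KN$, for
some $s<J$ the pairs with $R_s<j-i\le R_{s+1}$ contribute at most $KN/J$ to
$W$. Put $R=R_s$, $m=R^4=R_{s+1}$, and
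\begin{equation}
\Lambda'_a=\sum_{j:\,R<|j-a|\le m}h_{aj}\;.
\end{equation}
By averaging, there is a residue class modulo $m$ over which
\begin{equation}
\label{class}
\sum_a\Lambda'_a\le\frac{CN}{Jm}\;,\qquad\sum_a\Lambda_a\le\frac{CN}m\;.
\end{equation}
We take the first admissible $s$ and class, so that the choice is measurable. A
block $B=[a,b]$, with $a$ in the class and $b=a+m$, is {\em good} if it is at
distance at least $m$ from both $1$ and $N$, and
$\Lambda_a,\Lambda_b\le\sqrt R$. Let $S$ be the set of labels that are not
interior to a good block. By (\ref{class}), $|S|\le CN/\sqrt R$ for large $N$.

{\em Estimates in a good block.} By (i), all $u_j$ with $j$ within $R$ of $B$
are comparable to $u\equiv u_a$. For $R<j-a\le m$ we have $r_{aj}\le C$.
Otherwise the ordering of the levels would give $r_{aj'}\ge2$ for all
$j<j'\le j+R$, and then $\Lambda_a\ge cR>\sqrt R$. It follows that
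$(r_{aj}-1)^2\le Ch_{aj}$ for these $j$. It also follows, from
$r_{a,a+R+1}\le C$, that $|v_j-v_a|\le CRu$ for $0<j-a\le R$. The same holds at
the end $b$. Since $v_j-v_a=(r_{aj}-1)(\gamma_j-\gamma_a)$, we obtain
\begin{equation}
\label{ends}
\sum_{a<j<b}\left[\frac{(v_j-v_a)^2}{j-a}+\frac{(v_j-v_b)^2}{b-j}\right]
\le Cu^2\,\Theta_B\;,\qquad
\Theta_B\equiv R^3+m(\Lambda'_a+\Lambda'_b)\;.
\end{equation}
By (\ref{class}),
\begin{equation}
\label{theta}
\sum_{B\ {\rm good}}\Theta_B\le CN(1/R+1/J)\;.
\end{equation}

Let $\sigma_B=r_{ab}-1$. Average the inequality
$(v_b-v_a)^2\le2(v_j-v_a)^2+2(v_j-v_b)^2$ over $a<j<b$ and use (\ref{ends}).
This gives $m^2\sigma_B^2\le C\Theta_B$. As $\Theta_B\le Cm\sqrt R$, we get in
particular $|\sigma_B|\le C/R$. Remove the linear part of the displacement by
setting
\begin{equation}
w_j=v_j-v_a-\sigma_B(\gamma_j-\gamma_a)=v_j-v_b-\sigma_B(\gamma_j-\gamma_b)\;,
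\qquad j\in B\;.
\end{equation}
Then $w_a=w_b=0$, $|w_j|\le Cmu$, and
\begin{equation}
\label{wbound}
\sum_{a<j<b}w_j^2\left[\frac1{j-a}+\frac1{b-j}\right]\le Cu^2\,\Theta_B\;.
\end{equation}

{\em The new spectra.} Put $y_j=\gamma_j+(1-\delta)w_j$ for $j\notin S$. For
$j\in S$, let $y_j$ be arbitrary subject to $|y_j-\gamma_j|\le u_j/m$. By
(\ref{sums}), $|y-\gamma|\le Cm$. For $i<j$ in one good block,
\begin{equation}
\label{newr}
r_{ij}(y)=(1-\delta)\,r_{ij}(x)+\delta(1+\omega_{ij})\;,\qquad
|\omega_{ij}|\le\frac C\delta\Big(|\sigma_B|+\frac1m\Big)\le\frac12\;.
\end{equation}
Spacings of $y$ outside the good blocks equal $1+O(1/m)$. So $y$ is ordered,
and all its ratios $r_{ij}(y)$ are at least $\delta/2$. In a good block the
spacings of $x$ add up to at most $Cm$, and therefore
\begin{equation}
\label{close}
d(x,y)\le C\delta+C/\sqrt R\;.
\end{equation}

{\em Energy.} For a pair in one good block, convexity and (\ref{newr}) give
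\begin{equation}
h(r_{ij}(y))\le h_{ij}(x)+C_\delta(\sigma_B^2+m^{-2})\;.
\end{equation}
The error terms add up to at most $C_\delta\Theta_B$ over the block. We also
have $\delta/2\le r_{ij}(y)\le Cm$. If $M$ is large in terms of $\delta$ and
$R_J$, then $m\le M$ and $h(r_{ij}(y))\le M$, so $h_{ij}(x)$ may be replaced
by $\min(h_{ij}(x),M)$.

For all other pairs we use
\begin{equation}
h(r_{ij}(y))\le C_\delta\,
\frac{(y_i-\gamma_i)^2+(y_j-\gamma_j)^2}{(\gamma_i-\gamma_j)^2}\;.
\end{equation}
If $i$ is interior to $B$, then $j$ lies outside $B$. By (\ref{sums}) and
(\ref{wbound}), the terms $(y_i-\gamma_i)^2$ with $i$ interior to $B$ contribute
at most $C_\delta\Theta_B$. Those with $i\in S$ contribute at most
$C_\delta N/m^2$ in all. With (\ref{theta}),
\begin{equation}
\label{energy}
W(y)\le W_M(x)+C_\delta N(1/R+1/J)+Cm^2\;.
\end{equation}

{\em Volume.} Write $\chi=R_0^{-1/2}\ln R_0$. Since $|S|\le CN/\sqrt R$, there
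are at most $e^{C\chi N}$ possibilities for $(s,S)$. Fix one whose part of $A$
carries at least a fraction $e^{-C\chi N}$ of $\int_Ae^{-\theta W}$.

We bound the volume of the possible values of $x_S=(x_j)_{j\in S}$. As
coordinates take $v_1$, which is at most $C\sqrt N$ in absolute value, and the
ratios $r_{jj'}$ for consecutive elements $j<j'$ of $S$. Since $r\le2h(r)+2$,
these ratios are positive with sum at most $CN$, so they lie in a simplex.
Moreover $\gamma_{j'}-\gamma_j\le Cmu_j$. The volume is thus at most
\begin{equation}
N^C\Big(\frac{CmN}{|S|}\Big)^{|S|}\prod_{j\in S}u_j\le
e^{C\chi N}\prod_{j\in S}u_j\;.
\end{equation}
By Fubini's theorem, for some value of $x_S$ the integral of $e^{-\theta W}$
over the corresponding slice of this part of $A$ is at least
$e^{-C\chi N}\big(\prod_{j\in S}u_j\big)^{-1}\int_Ae^{-\theta W}$.

Let $A'$ consist of all $y$ obtained from the points of this slice. With $x_S$
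fixed, the coordinates outside $S$ undergo a translation and a dilation by
$1-\delta$. The coordinates $y_S$ range independently over a box of volume
$(2/m)^{|S|}\prod_{j\in S}u_j\ge e^{-C\chi N}\prod_{j\in S}u_j$. Using
(\ref{energy}) and $W_M\le W$,
\begin{equation}
\int_{A'}e^{-\theta W}\ge(1-\delta)^N
\exp\big[-C_\delta N(\chi+1/J)-Cm^2\big]\int_Ae^{-\theta W}\;.
\end{equation}
Choose $\delta$, $J$, $R_0$ and $M$ in this order, and then $N$ large. The last
inequality gives (\ref{scr1}), while (\ref{close}), (\ref{energy}) and
$|y-\gamma|\le Cm$ give (\ref{scr2}). $\Box$

\end{document}
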